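\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}

\title{A Local--Global Principle and an Approximate Farkas Lemma\\
for Behavioural Inequalities\\[6pt]
\large Implicit equalities and feasibility on the time axis $\Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

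\begin{document}
\maketitle

\section*{Summary}
A behavioural inequality is a system $R(\sigma)w\ge0$ of linear difference inequalities on $\Z$, with no restriction on the growth of $w$. Borisevich recently refuted the Farkas lemma that ten Dam and Nieuwenhuis had conjectured for such systems. His example forces an equation that no finite nonnegative combination of the rows can prove. We determine these hidden equations for every system. A prescribed set of rows can be slack, with the other rows tight, exactly when a finite-dimensional problem is solvable at each point of the positive real axis, for one common choice of growth rates. A witness can then be chosen whose past and future are exponential polynomials. For real algebraic coefficients it follows that implicit equalities are decidable, and so is the feasibility on $\Z$ of $R(\sigma)w\ge f$ with $f$ constant. We also prove a Farkas lemma valid for every $R$: an inequality is implied if and only if it acquires a nonnegative polynomial certificate after an arbitrarily small perturbation in one fixed direction. Finally, we characterize the matrices for which latent variables can always be eliminated by nonnegative syzygies. For this class, which contains every controllable behaviour, the original Farkas conjecture and the conjectured uniqueness of minimal representations are both true.

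\section{Introduction}

For finitely many linear inequalities, Farkas' lemma answers several questions at once. It says when the system is solvable, which equations and inequalities it implies, how to eliminate a variable, and in what sense a shortest description is unique. ten Dam and Nieuwenhuis \cite{tD97,tDN04} wanted the same tools for difference inequalities, and conjectured a Farkas lemma with Laurent polynomial multipliers in order to obtain them.

Borisevich \cite[Ch.~3]{Bor26} showed that this conjecture is false. The inequalities $w\ge0$ and $-(1-\sigma)^2w\ge0$ force $w$ to be constant, and there is no polynomial certificate of that fact. The same effect obscures even solvability. The system
\[
w\ge0,\qquad -(1-\sigma)^2w\ge1
\]
has no solution on $\Z$, although each of its finite subsystems has one.

This paper returns to the questions that the conjecture was meant to settle. The main result, Theorem~\ref{thm:lg}, is a local--global principle which identifies the rows that vanish on the behaviour. It leads to algorithms for feasibility and for arbitrary implicit equalities (Theorem~\ref{thm:dec}). Theorem~\ref{thm:farkas} is a corrected Farkas lemma with no hypothesis on $R$. Theorem~\ref{thm:exc} treats elimination and minimal representations.

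The local--global principle rests on the following picture. Each slack sequence $R_i(\sigma)w$ has a growth rate $a_i$ in the future and a growth rate $b_i$ in the past. If it is not zero, its two-sided Laplace transform is positive on the interval $(a_i,b_i)$. This interval depends on the row and may be empty. At a point $\lambda>0$, therefore, some rows must be positive, some must be singular with a definite sign, and the others are free. We show that the singularities of an arbitrary trajectory can be replaced by poles, and that the resulting conditions, imposed at one point at a time, are also sufficient.

Section~\ref{sec:main} states the results. Sections~\ref{sec:ends} and~\ref{sec:farkas} prove the Farkas lemma, Sections~\ref{sec:glue}--\ref{sec:dec} the local--global principle and the algorithms, and Section~\ref{sec:min} the results on elimination and minimality.

\section{Problem formulation}\label{sec:form}

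\paragraph{Notation.}
A Laurent polynomial $p=\sum_kp_ks^k$ acts on a sequence $y:\Z\to\R$ by $(p(\sigma)y)(t)=\sum_kp_ky(t+k)$, and matrices act entrywise. We abbreviate $p(\sigma)y$ to $py$. A Laurent matrix is \emph{nonnegative} if all its coefficients are. Throughout, $R\in\R^{g\times q}[s,s^{-1}]$ has rows $R_1,\dots,R_g$, and $R_S$ is the submatrix with rows in $S$. Put
\[
\cB(R)=\{w\in(\R^q)^\Z: Rw\ge0\},\qquad \cK(R)=\{hR: h\text{ a nonnegative Laurent row}\}.
\]
A \emph{syzygy} is a Laurent row $h$ with $hR=0$. A Laurent row $r$ is \emph{valid} if $rw\ge0$ on $\cB(R)$. It is an \emph{implicit equality} if $rw=0$ on $\cB(R)$. The \emph{slack set} of $w\in\cB(R)$ is $\{i:R_iw\ne0\}$. Since $\cB(R)$ is a convex cone, there is a largest slack set, and its complement consists of the rows that are implicit equalities.

The Farkas conjecture of \cite{tDN04} asserts that every valid row lies in $\cK(R)$. Its failure leaves the following.

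\begin{problem}\label{prob}
For an arbitrary $R$, determine the implicit equalities and find a complete system of certificates for the valid rows. Find conditions under which elimination and uniqueness of minimal representations hold as in the static case.
\end{problem}

\paragraph{Transforms.}
For a scalar or vector sequence $y$ define, in $[0,\infty]$,
\[
\alpha(y)=\limsup_{t\to\infty}|y(t)|^{1/t},\qquad
\beta(y)=\Bigl(\limsup_{t\to\infty}|y(-t)|^{1/t}\Bigr)^{-1}.
\]
The series $y^+(\mu)=\sum_{t\ge0}y(t)\mu^{-t}$ converges for $\mu>\alpha(y)$, and $y^-(\mu)=\sum_{t<0}y(t)\mu^{-t}$ converges for $0<\mu<\beta(y)$. If $y\ge0$, both are defined in $[0,\infty]$ for all $\mu>0$. For each Laurent polynomial $p$ there is a single Laurent polynomial $c$, depending on $p$ and $y$, such that
\begin{equation}\label{eq:transform}
(py)^+=p\,y^++c,\qquad (py)^-=p\,y^--c .
\end{equation}
For $p=s$, for example, $c=-s\,y(0)$. \emph{Time reversal} is the substitution $t\mapsto-t$, $s\mapsto s^{-1}$. It exchanges statements about the future and the past.

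\paragraph{Standard facts.}
We use the Smith form over $\R[s,s^{-1}]$, Tarski's decision procedure for the real field \cite{Tar51}, and the following.
\begin{enumerate}
\item[(F1)] Let $M$ be a matrix over an ordered field. There are $v$ and $h$ with $Mv\ge0$, $h\ge0$ and $hM=0$ such that, for each $i$, exactly one of $M_iv$ and $h_i$ is nonzero (Tucker). For disjoint sets of rows $J$ and $N$, either some $e$ has $M_Ne=0$ and $M_Je>0$, or some $h$ supported on $J\cup N$ has $hM=0$, $h_J\ge0$ and $h_J\ne0$ (Motzkin). Every polyhedron is the sum of a polytope and a finitely generated cone (Minkowski--Weyl). See \cite[Ch.~7]{Sch86}. All three follow from Fourier--Motzkin elimination, which uses finitely many field operations and sign tests.
\item[(F2)] A countable system of linear equations, each in finitely many unknowns, is solvable if every finite subsystem is \cite{Toe09}. Hence a continuous linear map between countable products of copies of $\R$ sends closed subspaces onto closed subspaces.
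\end{enumerate}

\section{Literature}

The Farkas conjecture was proved for $R$ of full row rank in \cite{tD97,tDN04}. Besides giving the counterexample, Borisevich \cite{Bor26} shows that the valid rows form the weak closure of $\cK(R)$. He proves the conjecture for two scalar rows whose top coefficients agree in sign and whose bottom coefficients agree in sign, and he refutes the companion conjectures on minimal representations. Feasibility of behavioural inequalities is approached through theorems of the alternative in \cite{BPB25}. The system displayed in the introduction shows that finitely supported multipliers cannot give a complete test when trajectories are unrestricted.

Two earlier results are closest to Theorem~\ref{thm:lg}. Einsiedler, Mouat and Tuncel \cite{EMT03} proved a local--global principle for positive elements of polynomial modules; see \cite{Don23} for related algorithms. In our setting their theorem concerns \emph{finitely supported} trajectories. We borrow their strategy of gluing local solutions and then applying a theorem of P\'olya type \cite{Pol28}.

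The second result concerns a \emph{half-line}, where feasibility is nontermination of a linear constraint loop over the reals. Karimov and Ouaknine \cite{KO26} recently proved this decidable, with exponential-polynomial witnesses, and its complexity is determined in \cite{Term26}. The use of positive eigenvalues in that problem goes back to Tiwari \cite{Tiw04}. On $\Z$ the two ends interact, and a single exponential polynomial is no longer enough (Example~\ref{ex:two}). We know of no earlier decision procedure for feasibility or implicit equalities on $\Z$. Our proofs do not use the results of these papers.

Theorem~\ref{thm:farkas} says that the weak closure of $\cK(R)$ is reached in one step, by limits along lines. This is false for general convex cones of countable dimension; see \cite{CMN11}, where the distinction is studied for quadratic modules.

\section{Main results}\label{sec:main}

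For a real rational function $f$, write $f(\lambda+)$ and $f(\lambda-)$ for its one-sided limits at $\lambda$. We call $f$ \emph{regular} at $\lambda$ if it has no pole there.

\begin{definition}\label{def:local}
Let $I\subseteq\{1,\dots,g\}$ and let $Z$ be its complement. A \emph{profile} on $I$ is a family of numbers $a_i,b_i\in(0,\infty)$, $i\in I$. No order between $a_i$ and $b_i$ is assumed. A \emph{local solution} at $\lambda>0$ is a pair $u,v\in\R(s)^q$ with the following properties.
\begin{enumerate}
\item[(L0)] For $i\in Z$: $R_iu$ is regular at $\lambda$, and $R_i(u+v)=0$ in $\R(s)$.
\item[(L1)] For $i\in I$: $R_iu$ is regular at $\lambda$ if $\lambda>a_i$, and $(R_iu)(\lambda+)=+\infty$ if $\lambda=a_i$.
\item[(L2)] For $i\in I$: $R_iv$ is regular at $\lambda$ if $\lambda<b_i$, and $(R_iv)(\lambda-)=+\infty$ if $\lambda=b_i$.
\item[(L3)] For $i\in I$: $\bigl(R_i(u+v)\bigr)(\lambda)>0$ if $a_i<\lambda<b_i$.
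\end{enumerate}
A sequence is \emph{elementary} if it agrees for $t\gg0$ with a finite sum $\sum_jp_j(t)\lambda_j^t$, where the $p_j$ are polynomial and $\lambda_j>0$, and agrees for $t\ll0$ with another such sum.
\end{definition}

\begin{theorem}[Local--global principle]\label{thm:lg}
For every $R$ and $I$ the following are equivalent.
\begin{enumerate}
\item[(a)] $I$ is the slack set of some $w\in\cB(R)$.
\item[(b)] There is an elementary $w$ with $R_Zw=0$ and $(R_iw)(t)>0$ for all $i\in I$ and $t\in\Z$.
\item[(c)] Some profile on $I$ has a local solution at every $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Decidability]\label{thm:dec}
For data with real algebraic coefficients there are algorithms that
\begin{enumerate}
\item[(i)] list the slack sets of $\cB(R)$;
\item[(ii)] decide, for a constant vector $f$, whether $Rw\ge f$ has a solution on $\Z$;
\item[(iii)] decide whether a given Laurent row is an implicit equality of $\cB(R)$.
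\end{enumerate}
A solvable system in \textup{(ii)} has an elementary solution.
\end{theorem}

Let $J_m$ denote a matrix, of the size required by the context, all of whose entries are $\sum_{|k|\le m}s^k$.

\begin{theorem}[Approximate Farkas lemma]\label{thm:farkas}
For all $R$ and $R'$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cB(R)\subseteq\cB(R')$.
\item[(b)] There is an $m$ such that, for every $\varepsilon>0$, some nonnegative Laurent matrix $H_\varepsilon$ satisfies
\[
R'+\varepsilon J_mR=H_\varepsilon R .
\]
\end{enumerate}
\end{theorem}

\begin{definition}
Let $P_+$ be the set of $i$ such that $R_iw\ne0$ for some $w\in\cB(R)$ that vanishes for $t\ll0$. Define $P_-$ in the same way with trajectories that vanish for $t\gg0$. The matrix $R$ is \emph{excitable} if every row that is not an implicit equality belongs to $P_+\cap P_-$.
\end{definition}

A \emph{representation} of a behaviour is a system $\{R^{=}w=0,\ R^{\ge}w\ge0\}$ that defines it. It is \emph{minimal} if its total number of rows is least possible.

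\begin{theorem}[Elimination and minimality]\label{thm:exc}
The following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is excitable.
\item[(b)] For every $f\in(\R^g)^\Z$, the system $Rw\ge f$ is solvable if and only if $hf\le0$ for all nonnegative syzygies $h$.
\end{enumerate}
This property depends only on $\cB(R)$, holds whenever $\cB(R)$ is controllable, and is decidable for real algebraic coefficients. If it holds, then:
\begin{enumerate}
\item[(i)] every valid row lies in $\cK(R)$;
\item[(ii)] no inequality of a minimal representation of $\cB(R)$ is an implicit equality, and any two minimal representations satisfy
\[
\begin{bmatrix}\tilde R^{=}\\ \tilde R^{\ge}\end{bmatrix}
=\begin{bmatrix}U&0\\ S&H\end{bmatrix}
\begin{bmatrix}R^{=}\\ R^{\ge}\end{bmatrix}.
\]
Here $S$ is a Laurent matrix, $U$ is unimodular, and $H$ is a permutation matrix times a diagonal matrix with entries $cs^k$, $c>0$.
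\end{enumerate}
\end{theorem}

Statement (b) is the elimination theorem. It says that, for every $M$, the manifest behaviour of $R\ell\ge Mw$ with latent variable $\ell$ is defined by the inequalities $hMw\le0$. There may be infinitely many of them. Statements (i) and (ii) give the two conjectures of \cite{tDN04} for excitable systems.

\begin{example}[The counterexample of \cite{Bor26}]
Let $R=[\,1\,;\,-(1-s)^2\,]$, and suppose that a profile on $I=\{1,2\}$ satisfies Theorem~\ref{thm:lg}(c). At $\lambda=\max(a_1,a_2)$, neither $u$ nor $-(1-s)^2u$ may tend to $-\infty$ from the right, and one of them tends to $+\infty$. This forces $a_2<a_1=1$. In the same way $b_1=1<b_2$. At $\lambda=1$ the functions $-(1-s)^2u$ and $-(1-s)^2v$ are then regular with nonpositive values, contrary to (L3). So the hidden equality is detected at the single point $\lambda=1$.
\end{example}

\begin{example}[The two ends interact]\label{ex:two}
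Consider $w_1\ge0$, $w_2\ge0$, $(\sigma-1)(w_1-w_2)=1$.

Add the equation $(1-\sigma)^2w_1=0$. Then $(t,0)$ is a solution for $t\ge0$ and $(0,-t)$ is a solution for $t\le0$. There is none on $\Z$, because both components would be affine and nonnegative, hence constant.

Add instead the conditions that $w_1$ be nondecreasing and $w_2$ nonincreasing. Then $(\max(t,0),\max(-t,0))$ is a solution on $\Z$. For every solution, $(\sigma-1)w_1$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. No solution is therefore a single exponential polynomial.
\end{example}

\section{The two ends of the time axis}\label{sec:ends}

If a Laurent polynomial $p$ has positive top coefficient, then for all large $\mu$,
\begin{equation}\label{eq:partial}
\sum_{k\ge j}p_k\mu^k>0\qquad\text{for every }j\le\deg p .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $h_1,\dots,h_n$ be polynomials of degree at most $d$, where $d\ge1$, with positive top coefficients. For every large $\mu$ there is a constant $C$ with the following property. If $\sum_ih_iy_i=f$ and all $y_i$ are nonnegative on $[0,T+d]$, then
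\[
\sum_i\sum_{t=0}^Ty_i(t)\mu^{-t}\le C\Bigl(\max_{i,\ 0\le t<d}y_i(t)+\sum_{t=0}^T|f(t)|\mu^{-t}\Bigr).
\]
\end{lemma}
\begin{proof}
Multiply the equation at time $t$ by $\mu^{-t}$ and sum over $0\le t\le T$. For $\tau\ge d$ the coefficient of $y_i(\tau)\mu^{-\tau}$ is $\sum_{k\ge\tau-T}(h_i)_k\mu^k$. It equals $h_i(\mu)>0$ for $\tau\le T$, is nonnegative by \eqref{eq:partial}, and vanishes for $\tau>T+d$. For $\tau<d$ the coefficient is bounded independently of $T$.
\end{proof}

\begin{lemma}\label{lem:ends}
The following statements hold, as do their time reversals for $P_-$.
\begin{enumerate}
\item[(i)] There are $w^\rightarrow\in\cB(R)$, vanishing for $t\ll0$, and $t_0$ such that $(R_iw^\rightarrow)(t)>0$ for $i\in P_+$ and $t\ge t_0$.
\item[(ii)] There is a polynomial syzygy $h$ such that $h_i=0$ for $i\in P_+$ and $h_i$ has positive top coefficient for $i\notin P_+$.
\item[(iii)] For every $n$ there is an $n'$ such that, for every sequence $f$, some $w\in\cB(R)$ vanishes for $t\le n$ and has $(R_iw)(t)\ge f_i(t)$ for $i\in P_+$, $t\ge n'$.
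\item[(iv)] If $i\notin P_+$, then $\alpha(R_iw)<\infty$ for all $w\in\cB(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order $\R(s)$ by the sign at $+\infty$. Take $v$ and $h$ from Tucker's theorem for $R$, and clear denominators by squares. For large $\mu$ define $w^\rightarrow$ by
\[
\sum_tw^\rightarrow(t)s^{-t}=v(s)\sum_{k\ge0}\mu^ks^{-k}.
\]
With $p=R_iv$ we get $(R_iw^\rightarrow)(t)=\mu^t\sum_{k\ge-t}p_k\mu^k$. By \eqref{eq:partial} this is nonnegative, and it is eventually positive if $p\ne0$. So $R_iv\neq0$ implies $i\in P_+$.

Conversely, let $w\in\cB(R)$ vanish for $t\ll0$. Each sequence $h_iR_iw$ is zero or has a positive first nonzero term. Their sum is zero, so all of them are zero. Thus $h_i\ne0$ implies $i\notin P_+$. This proves (i) and (ii).

For (iii) take $w=\sum_{k\ge k_0}c_k\sigma^{-k}w^\rightarrow$, with $k_0$ so large that every term vanishes for $t\le n$. The sum is finite at each time. Choose $c_k\ge0$ so that the $k$-th term alone meets the requirement at time $t_0+k$, and put $n'=t_0+k_0$. Statement (iv) follows from (ii) and Lemma~\ref{lem:sum}.
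\end{proof}

\section{The Farkas lemma}\label{sec:farkas}

Let $F_n$ be the finite-dimensional space of Laurent rows with exponents in $[-n,n]$. It is dual to the space of patterns $x:[-n,n]\to\R^q$ under $\langle r,x\rangle=(rx)(0)$.

\begin{proposition}[Finite horizons suffice]\label{prop:horizon}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Let $x$ be a pattern on $[-n,n]$. If, for every $T$, it extends to a sequence $w^T$ with $Rw^T\ge0$ on $[-T,T]$, then it extends to an element of $\cB(R)$.
\item[(ii)] The valid rows in $F_n$ form the closure of $\cK(R)\cap F_n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $d\ge1$ bound the degree of the syzygy in Lemma~\ref{lem:ends}(ii) and that of its counterpart for the time-reversed system. Take $n$ so large that $x$ determines $Rw$ on $[-d,d]$. Put
\[
N=\{(i,t):i\notin P_+,\ t\ge0\}\cup\{(i,t):i\notin P_-,\ t\le0\}.
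\]
By Lemma~\ref{lem:sum} and its time reversal, $(R_iw^T)(t)$ stays bounded as $T\to\infty$ for each $(i,t)\in N$. Along a subsequence these numbers converge to limits $y_{i,t}\ge0$.

Let $n'\ge0$ serve in Lemma~\ref{lem:ends}(iii) for both directions of time. The set
\[
C=\{w:Rw\ge0\text{ on }[-n',n']\}
\]
is the sum of a closed subspace and a finitely generated cone. By (F2), so is its image under
\[
w\mapsto\Bigl(w|_{[-n,n]},\ \bigl((R_iw)(t)\bigr)_{(i,t)\in N}\Bigr).
\]
This image is therefore closed. Hence some $w\in C$ extends $x$ and has $(R_iw)(t)=y_{i,t}$ on $N$.

The only inequalities that $w$ can violate have $i\in P_+$ and $t>n'$, or $i\in P_-$ and $t<-n'$. By Lemma~\ref{lem:ends}(iii) they are repaired by adding two elements of $\cB(R)$ that vanish on $[-n,n]$.

(ii) Let $C_T$ be the polyhedral cone of patterns that extend to a sequence with $Rw\ge0$ on $[-T,T]$. By the finite Farkas lemma, its dual cone is
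\[
C_T^*=F_n\cap\cone\{s^kR_i:|k|\le T,\ 1\le i\le g\}.
\]
By (i) and shift invariance, the valid rows in $F_n$ form the dual cone of $\bigcap_TC_T$. This dual cone is the closure of $\bigcup_TC_T^*=\cK(R)\cap F_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:farkas}]
If (b) holds and $w\in\cB(R)$, then $R'w\ge-\varepsilon J_mRw$ for every $\varepsilon>0$. So $R'w\ge0$.

For the converse it is enough to treat one valid row $r$, since $m$ may always be increased. Take a large $n$ with $r\in F_n$, and a point $r_0=hR$, with $h$ nonnegative, in the relative interior of $\cK(R)\cap F_n$. By Proposition~\ref{prop:horizon}(ii), $r+\varepsilon r_0\in\cK(R)$ for every $\varepsilon>0$. After scaling $r_0$, we may choose $m$ so that $J_m-h$ is nonnegative. Then
\[
r+\varepsilon J_mR=(r+\varepsilon r_0)+\varepsilon(J_m-h)R\in\cK(R).\qedhere
\]
\end{proof}

Borisevich asks whether $\cK(R)$ is closed whenever every implicit equality comes from a nonnegative syzygy \cite[Ch.~3]{Bor26}. The answer is no, so the perturbation in Theorem~\ref{thm:farkas} is needed even then.

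\begin{example}
Let $R=[\,1\,;\,(s-1)(2-s)\,]$. The sequence $(3/2)^t$ satisfies both inequalities strictly, and so do its small perturbations on any finite window. Hence there is no nonzero implicit equality.

For $w\in\cB(R)$, the difference $y=(\sigma-1)w$ satisfies $y(t+1)\le2y(t)$. One negative value of $y$ would therefore send $w$ to $-\infty$, so $s-1$ is valid. Suppose that $s-1=h_1+h_2(s-1)(2-s)$ with $h_1,h_2$ nonnegative. Evaluation at $s=1$ gives $h_1=0$. Then $1=h_2(2-s)$, which fails at $s=2$.
\end{example}

\section{From local solutions to a trajectory}\label{sec:glue}

In Theorem~\ref{thm:lg}, (b) clearly implies (a). This section proves that (c) implies (b). We begin with a version of P\'olya's theorem for infinite sequences.

\begin{lemma}\label{lem:polya}
Suppose that $y(t)>0$ for $|t|>L$, and that $\sum_ty(t)\mu^{-t}\in(0,+\infty]$ for every $\mu>0$. Then $(1+\sigma)^ny$ is positive at every time, for all large $n$.
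\end{lemma}
\begin{proof}
Otherwise, for infinitely many $n$, there is a $t_n$ with $\sum_\tau\binom{n}{\tau-t_n}y(\tau)\le0$. The binomial weights cannot all vanish on $[-L,L]$. Divide them by their maximum on $[-L,L]$ and call the result $\kappa_n(\tau)$. Pass to a subsequence along which $-t_n/n\to\theta\in[0,1]$. Wherever $\kappa_n(\tau)\neq0$,
\[
\frac{\kappa_n(\tau+1)}{\kappa_n(\tau)}=\frac{n-\tau+t_n}{\tau-t_n+1}.
\]

If $0<\theta<1$, then $\kappa_n(\tau)\to c\mu^{-\tau}$ for each $\tau$, with $c>0$ and $\mu=\theta/(1-\theta)$. Fatou's lemma, applied outside $[-L,L]$, gives $\liminf_n\sum_\tau\kappa_n(\tau)y(\tau)>0$.

If $\theta=0$, then $\kappa_n(L+1)\to\infty$. If $\theta=1$, then by symmetry $\kappa_n(-L-1)\to\infty$. In both cases the sum tends to $+\infty$, because its part over $[-L,L]$ is bounded. Every case gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lg}, \textup{(c)}$\Rightarrow$\textup{(b)}]
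Let $\Omega\subset(0,\infty)$ be a compact interval containing all $a_i$ and $b_i$. For each $\lambda\in\Omega$ choose a local solution $(u_\lambda,v_\lambda)$. Multiplying by a polynomial that is positive at $\lambda$, we may assume that it has no pole in $\mathbb C$ other than $\lambda$. Put $f_{i\lambda}=R_i(u_\lambda+v_\lambda)$.

\emph{Gluing.} There is a bounded open interval $O_\lambda\ni\lambda$ such that $f_{i\lambda}>0$ on $O_\lambda\cap(a_i,b_i)$ whenever $a_i<b_i$. For interior $\lambda$ this follows from (L3), and for the endpoints it follows from (L1) and (L2). For all other $\lambda$ the intersection can be made empty.

Choose a finite set $\Lambda\subset\Omega$, containing all $a_i$ and $b_i$, such that the $O_\lambda$ with $\lambda\in\Lambda$ cover $\Omega$. Put $\varphi_\lambda(\mu)=\operatorname{dist}(\mu,\R\setminus O_\lambda)$.

For $a_i<b_i$ let $\rho_i=(s-a_i)^k(b_i-s)^l$. Here $k\ge1$ is the order of the pole of $f_{ia_i}$ at $a_i$, and $l\ge1$ is that of $f_{ib_i}$ at $b_i$. Each $\rho_if_{i\lambda}$ is continuous on $[a_i,b_i]$, and
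\begin{equation}\label{eq:glue}
\sum_{\lambda\in\Lambda}\varphi_\lambda\,\rho_if_{i\lambda}>0\qquad\text{on }[a_i,b_i].
\end{equation}
Indeed, at an interior point all terms are nonnegative and one is positive. At an endpoint, the term indexed by that endpoint is positive and the others vanish.

By Weierstrass approximation, replace the $\varphi_\lambda$ by polynomials for which \eqref{eq:glue} and $\varphi_\lambda(\lambda)>0$ still hold. Put
\[
u=\sum_{\lambda\in\Lambda}\varphi_\lambda u_\lambda,\qquad v=\sum_{\lambda\in\Lambda}\varphi_\lambda v_\lambda .
\]

\emph{The trajectory.} Let $w(t)$ be the coefficient of $s^{-t}$ in the expansion of $u$ at $\infty$, plus the coefficient of $s^{-t}$ in the expansion of $v$ at $0$. All finite poles of $u$ and $v$ are positive, so $w$ is elementary. The sequence $y_i=R_iw$ is obtained in the same way from $R_iu$ and $R_iv$.

For $i\in Z$, (L0) shows that $R_iu=-R_iv$ is a Laurent polynomial. Hence $y_i=0$.

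For $i\in I$, the largest positive pole of $R_iu$ is $a_i$, with limit $+\infty$ from the right. The smallest positive pole of $R_iv$ is $b_i$, with limit $+\infty$ from the left. Partial fractions give
\[
y_i(t)\sim c\,t^{k-1}a_i^t\quad(t\to+\infty),\qquad
y_i(t)\sim c'|t|^{l-1}b_i^t\quad(t\to-\infty),
\]
with $c,c'>0$ and $k,l\ge1$. So $\sum_ty_i(t)\mu^{-t}=+\infty$ unless $a_i<\mu<b_i$. In that case the sum equals $(R_i(u+v))(\mu)$, which is positive by \eqref{eq:glue}. By Lemma~\ref{lem:polya}, $(1+\sigma)^nw$ satisfies (b) for large $n$.
\end{proof}

\section{From a trajectory to local solutions}\label{sec:local}

This section proves that (a) implies (c). Fix $w\in\cB(R)$ with slack set $I$, and write
\[
y_i=R_iw,\qquad\alpha_i=\alpha(y_i),\qquad\beta_i=\beta(y_i).
\]
The transforms of the $y_i$ can have arbitrary singularities. Where a transform diverges at its abscissa of convergence, we replace the singularity by a pole at the same point. Where it converges, we use a pole at a nearby point.

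\subsection{Replacing divergence by a pole}

Let $\ell_1,\dots,\ell_k$ be affine functions of $\xi\in\R^n$ with coefficients in $\R(z)$. Call $L\in(\R\cup\{+\infty\})^k$ \emph{approachable} if, for every $\delta>0$ and all sufficiently small $z>0$, some $\xi$ satisfies
\[
|\ell_j(z,\xi)-L_j|\le\delta\quad(L_j<\infty),\qquad \ell_j(z,\xi)\ge1/\delta\quad(L_j=\infty).
\]

\begin{lemma}[Rational selection]\label{lem:select}
Let $L$ be approachable and $\delta>0$. There is a $\xi\in\R(z)^n$ such that, as $z\downarrow0$, the function $\ell_j(z,\xi(z))$ tends to $+\infty$ if $L_j=\infty$, and has a limit within $\delta$ of $L_j$ otherwise.
\end{lemma}
\begin{proof}
Order $\R(z)$ by the sign at $0+$. Let $P$ be the polyhedron defined by $|\ell_j-L_j|\le\delta$ for finite $L_j$ and by $\ell_j\ge0$ for the other $j$. Write
\[
P=\conv\{\xi_1,\dots,\xi_r\}+\cone\{\zeta_1,\dots,\zeta_{r'}\}
\]
over $\R(z)$. This description is obtained by finitely many sign tests, so it remains correct after substituting any sufficiently small $z>0$. In particular $r\ge1$.

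Let $L_j=\infty$. Then $\ell_j$ is nonnegative at each $\xi_\nu$, and its linear part is nonnegative at each $\zeta_\nu$. By approachability, the supremum of $\ell_j$ on $P$ tends to $+\infty$ as $z\downarrow0$. So either some $\ell_j(\xi_\nu)$ tends to $+\infty$, or the linear part is nonzero at some $\zeta_\nu$. For large $N$, the point
\[
\xi=\frac1r\sum_\nu\xi_\nu+z^{-N}\sum_\nu\zeta_\nu\in P
\]
therefore has all the required infinite limits. The remaining $\ell_j(\xi)$ are rational functions that stay within $\delta$ of $L_j$, so they have limits in that range.
\end{proof}

By the Smith form of $R_Z$, a unimodular change of variables splits $w$ as $(w',w'')$ so that the row module of $R_Z$ is that of
\begin{equation}\label{eq:smith}
[\,D\ \ 0\,],\qquad D\text{ a nonsingular diagonal polynomial matrix}.
\end{equation}
Either block may be empty. The change affects neither slack sets nor the existence of local solutions, and we assume that it has been made.

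\begin{lemma}\label{lem:weak}
For every $\lambda>0$ there is a pair $u_\lambda,v_\lambda\in\R(s)^q$ that satisfies \textup{(L0)} and, for $i\in I$, the following.
\begin{enumerate}
\item[(i)] If $\alpha_i\le\lambda$, then $R_iu_\lambda$ is regular at $\lambda$ when $y_i^+(\lambda)<\infty$, and $(R_iu_\lambda)(\lambda+)=+\infty$ otherwise.
\item[(ii)] If $\beta_i\ge\lambda$, then $R_iv_\lambda$ is regular at $\lambda$ when $y_i^-(\lambda)<\infty$, and $(R_iv_\lambda)(\lambda-)=+\infty$ otherwise.
\item[(iii)] If $y_i^+(\lambda)$ and $y_i^-(\lambda)$ are both finite, then $(R_i(u_\lambda+v_\lambda))(\lambda)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=\{i\in I:\alpha_i\le\lambda\}$ and $B=\{i\in I:\beta_i\ge\lambda\}$.

\emph{Making the transforms of $w$ converge.} Take a Smith form $R_{A\cup Z}=U\Delta V$, with nonzero diagonal entries $d_1,\dots,d_r$, and put $x=Vw$. Then $\alpha(d_jx_j)\le\lambda$ for $j\le r$. Write $d_j=(s-\lambda)^{k_j}p_j$ with $p_j(\lambda)\ne0$, and let $p=\prod_jp_j^2$.

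Solving the first-order recursion shows that $\alpha((\sigma-\lambda)\xi)\le\lambda$ implies $\alpha(\xi)\le\lambda$. Hence $\alpha(px_j)\le\lambda$ for $j\le r$. Replace the components of $px$ with $j>r$ by zero for $t\ge0$, and apply $V^{-1}$. The resulting sequence $w^1$ satisfies
\[
\alpha(w^1)\le\lambda,\qquad w^1=pw\ \text{ for }t\ll0,\qquad R_iw^1=py_i\ \text{ for }i\in A\cup Z .
\]

We still have $\beta(R_iw^1)\ge\lambda$ for $i\in B\cup Z$. So the time-reversed construction applies to $w^1$ and these rows. It gives a sequence $\tilde w$ with $\alpha(\tilde w)\le\lambda\le\beta(\tilde w)$, and a Laurent polynomial $\tilde p$ with $\tilde p(\lambda)>0$. The identity $R_i\tilde w=\tilde py_i$ holds
\begin{itemize}
\item for $t\gg0$, if $i\in A$;
\item for $t\ll0$, if $i\in B$;
\item for all $t$, if $i\in(A\cap B)\cup Z$.
\end{itemize}

\emph{The limits at $\lambda$.} Use \eqref{eq:transform} and monotone convergence. For $i\in A$, the function $R_i(\mu)\tilde w^+(\mu)$ has a limit $L_i^+$ as $\mu\downarrow\lambda$. This limit is finite if $y_i^+(\lambda)<\infty$, and is $+\infty$ otherwise. For $i\in B$, the function $R_i(\mu)\tilde w^-(\mu)$ likewise has a limit $L_i^-$ as $\mu\uparrow\lambda$. If both limits are finite, the polynomial terms in \eqref{eq:transform} cancel, and
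\[
L_i^++L_i^-=\tilde p(\lambda)\sum_ty_i(t)\lambda^{-t}>0 .
\]

\emph{Passing to rational functions.} Split $\tilde w=(\tilde w',\tilde w'')$ as in \eqref{eq:smith}, so that $D\tilde w'=0$. By \eqref{eq:transform}, $(\tilde w')^+$ and $(\tilde w')^-$ are given by rational vectors $u'$ and $-u'$, where $Du'$ is a Laurent polynomial vector. Consider the affine functions of $\xi=(\xi_+,\xi_-)$ given by
\begin{equation}\label{eq:affine}
R_i(\lambda+z)\begin{pmatrix}u'(\lambda+z)\\ \xi_+\end{pmatrix}\quad(i\in A),\qquad
R_i(\lambda-z)\begin{pmatrix}-u'(\lambda-z)\\ \xi_-\end{pmatrix}\quad(i\in B).
\end{equation}
The choice $\xi_\pm=(\tilde w'')^\pm(\lambda\pm z)$ shows that the family $(L_i^\pm)$ is approachable. Lemma~\ref{lem:select}, with $\delta$ small, gives rational $\xi_\pm$. Then
\[
u_\lambda=\bigl(u',\ \xi_+(s-\lambda)\bigr),\qquad v_\lambda=\bigl(-u',\ \xi_-(\lambda-s)\bigr)
\]
satisfy (i)--(iii). They satisfy (L0) by \eqref{eq:smith}.
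\end{proof}

\subsection{The remaining growth rates}

\begin{lemma}\label{lem:mode}
Let $c\in[0,\infty]$, and let $J\subseteq I$ be a set of rows with $\alpha_i=c$. If $0<c<\infty$, assume that $y_i^+(c)<\infty$ for $i\in J$. Put $N=Z\cup\{i\in I:\alpha_i<c\}$. Then there is a polynomial vector $e$ such that $R_Ne=0$ and, for $i\in J$,
\[
(R_ie)(\mu)>0\quad\text{for all }\mu
\begin{cases}
\text{sufficiently large}&\text{if }c=\infty,\\
\text{positive and sufficiently small}&\text{if }c=0,\\
\text{below and sufficiently close to }c&\text{if }0<c<\infty.
\end{cases}
\]
\end{lemma}
\begin{proof}
Order $\R(s)$ by the sign on the stated range of $\mu$, and suppose that $e$ does not exist. Motzkin's theorem gives a polynomial syzygy $h$ supported on $J\cup N$. In this order it has $h_i>0$ on a nonempty set $J'\subseteq J$, and $h_i=0$ on $J\setminus J'$. Thus
\begin{equation}\label{eq:rel}
\sum_{i\in J'}h_iy_i=f,
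\end{equation}
where $\alpha(f)<c$ if $c>0$, and $f=0$ if $c=0$. We derive a contradiction in each case.

\emph{The case $c=\infty$.} The $h_i$ have positive top coefficients. Lemma~\ref{lem:sum} gives $\alpha_i<\infty$ for $i\in J'$.

\emph{The case $c=0$.} The $h_i$ have positive bottom coefficients. Take a small $\mu>0$, multiply \eqref{eq:rel} by $\mu^{-t}$, and sum over $t\ge t_1$. The series converge absolutely. The coefficient of $y_i(\tau)\mu^{-\tau}$ is $\sum_{k\le\tau-t_1}(h_i)_k\mu^k$. It is nonnegative, and it is positive for $\tau\ge t_1+\deg h_i$. So $y_i(\tau)=0$ for all such $\tau$. Since $t_1\in\Z$ is arbitrary, $y_i=0$, contrary to $i\in I$.

\emph{The case $0<c<\infty$.} Replacing $w(t)$ by $c^{-t}w(t)$ and $R(s)$ by $R(cs)$, we may take $c=1$. Then $h_i=(1-s)^{m_i}p_i$ with $p_i(1)>0$. For $\theta<1$ close to $1$, the sequence $\kappa(t)=\theta^{|t|}$ satisfies $p_i\kappa>0$ everywhere, because $\kappa(t+k)/\kappa(t)$ lies between $\theta^{|k|}$ and $\theta^{-|k|}$.

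Let $\bar y_i$ be $y_i$ with its values for $t<0$ replaced by zero, and let $x_i=(p_i\kappa)*\bar y_i$. Then $x_i$ is nonnegative and summable, and it dominates a positive multiple of $\bar y_i$. The sequence $\sum_{i\in J'}h_i\bar y_i$ vanishes for $t\ll0$ and equals $f$ for $t\gg0$. Convolving it with $\kappa$ shows that
\begin{equation}\label{eq:decay}
\sum_{i\in J'}(1-\sigma)^{m_i}x_i\quad\text{decays exponentially as }t\to+\infty .
\end{equation}

We claim that any nonnegative sequences $x_i$ that tend to $0$ at $+\infty$ and satisfy \eqref{eq:decay} decay exponentially. Use induction on $\max_im_i$. If this maximum is $0$, the claim is clear.

Otherwise sum the sequence in \eqref{eq:decay} from $t$ to $T$, and let $T\to\infty$. Each term with $m_i\ge1$ telescopes to $((1-\sigma)^{m_i-1}x_i)(t)$. The terms with $m_i=0$ are nonnegative, so their tails $X_i(t)=\sum_{\tau\ge t}x_i(\tau)$ must be finite. These tails tend to $0$ and dominate $x_i$. We have obtained a relation of the form \eqref{eq:decay} with a smaller maximal exponent, and the claim follows.

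Hence $\alpha_i<1$ for $i\in J'$, a contradiction.
\end{proof}

\subsection{Construction of the profile}

\begin{proof}[Proof of Theorem~\ref{thm:lg}, \textup{(a)}$\Rightarrow$\textup{(c)}]
Let $\Gamma$ be the finite set of those $\alpha_i$ and $\beta_i$, $i\in I$, that lie in $(0,\infty)$. Take $\eta\in(0,1)$ so small that the intervals $[c-\eta,c+\eta]$, $c\in\Gamma$, are disjoint and lie in $(\eta,1/\eta)$. Finitely many further smallness conditions on $\eta$ appear below. Define
\[
a_i=\begin{cases}
\alpha_i&\text{if }\alpha_i\in\Gamma,\ y_i^+(\alpha_i)=\infty,\\
\alpha_i-\eta&\text{if }\alpha_i\in\Gamma,\ y_i^+(\alpha_i)<\infty,\\
\eta&\text{if }\alpha_i=0,\\
1/\eta&\text{if }\alpha_i=\infty,
\end{cases}
\qquad
b_i=\begin{cases}
\beta_i&\text{if }\beta_i\in\Gamma,\ y_i^-(\beta_i)=\infty,\\
\beta_i+\eta&\text{if }\beta_i\in\Gamma,\ y_i^-(\beta_i)<\infty,\\
\eta&\text{if }\beta_i=0,\\
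1/\eta&\text{if }\beta_i=\infty.
\end{cases}
\]
Call an endpoint \emph{moved} if it is given by one of the last three lines.

\emph{Step 1.} For each $\lambda$ we find a pair that satisfies (L0)--(L3), apart from the infinite limits required at moved endpoints.
\begin{itemize}
\item If $\lambda\notin(\eta,1/\eta)$, take $(0,0)$. Condition (L3) is empty, and no unmoved endpoint equals $\lambda$.

\item If $\lambda\in[c-\eta,c)$ with $c\in\Gamma$, take the pair $(u_c,v_c)$ of Lemma~\ref{lem:weak}. For small $\eta$ it has no pole at $\lambda$, so only (L3) needs to be checked. If $a_i<\lambda<b_i$, then $y_i^+(c)<\infty$ and $\beta_i\ge c$. By Lemma~\ref{lem:weak}, the left limit of $R_i(u_c+v_c)$ at $c$ is positive or $+\infty$. So this function is positive on $[c-\eta,c)$ for small $\eta$.

\item If $\lambda\in(c,c+\eta]$ with $c\in\Gamma$, the same pair works by the symmetric argument.

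\item For every other $\lambda$, including $\lambda\in\Gamma$, take $(u_\lambda,v_\lambda)$. Here $\lambda>a_i$ implies $y_i^+(\lambda)<\infty$, and $\lambda<b_i$ implies $y_i^-(\lambda)<\infty$. So Lemma~\ref{lem:weak} gives the regularity conditions and (L3). It also gives the infinite limits at unmoved endpoints.
\end{itemize}

\emph{Step 2.} Let $\lambda$ be a moved endpoint. The pair from Step~1 has no pole at $\lambda$. Suppose that $J=\{i:a_i=\lambda\}$ is nonempty. Its rows have a common rate $\alpha_i=c$ and satisfy the hypothesis of Lemma~\ref{lem:mode}. Every row with $a_i<\lambda$ has $\alpha_i<c$.

Take $e$ from that lemma. It does not depend on $\eta$, so $(R_ie)(\lambda)>0$ for $i\in J$ when $\eta$ is small. Add $e/(s-\lambda)$ to $u$. This produces the limits that (L1) requires for $i\in J$. It leaves $R_iu$ unchanged when $i\in Z$ or $a_i<\lambda$, and no condition involves $R_iu$ when $a_i>\lambda$.

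In the same way, the time reversal of Lemma~\ref{lem:mode} provides a term $e'/(\lambda-s)$ to add to $v$ for the rows with $b_i=\lambda$. The result is a local solution at $\lambda$.
\end{proof}

\section{The algorithms}\label{sec:dec}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
(i) Fix $I$ and compute \eqref{eq:smith}. We express condition (c) of Theorem~\ref{thm:lg} as a first-order sentence over the reals.

Write $u=(u',u'')$ and $v=(v',v'')$. Condition (L0) says that $v'=-u'$ and that $Du'$ is regular at $\lambda$. Adding to $u'$ a vector that is regular at $\lambda$, and subtracting it from $v'$, affects none of (L0)--(L3). Let $d$ bound the degrees of the entries of $D$. We may then replace $Du'$ by its Taylor polynomial of degree $d$ at $\lambda$. So we may assume that $u'=D^{-1}\pi$, where $\pi$ is a polynomial vector of degree at most $d$.

Now form the affine functions \eqref{eq:affine} with $A=\{i:a_i\le\lambda\}$ and $B=\{i:b_i\ge\lambda\}$. A local solution with this $u'$ exists if and only if there is an approachable family $(L_i^\pm)$ such that
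\begin{itemize}
\item $L_i^+=\infty$ exactly when $a_i=\lambda$;
\item $L_i^-=\infty$ exactly when $b_i=\lambda$;
\item $L_i^++L_i^->0$ when $a_i<\lambda<b_i$.
\end{itemize}
Indeed, the limits of a local solution form such a family, and Lemma~\ref{lem:select} gives the converse.

Approachability is a first-order condition on $\lambda$, the coefficients of $\pi$, and the finite $L_i^\pm$. There are finitely many possible positions of $\lambda$ relative to the profile. Hence (c) is an explicitly computable first-order sentence with real algebraic coefficients, and Tarski's procedure decides it.

(ii) Introduce a scalar sequence $x$ and the homogeneous system
\[
Rw-fx\ge0,\qquad\pm(\sigma-1)x\ge0,\qquad x\ge0 .
\]
The system $Rw\ge f$ is solvable exactly when the last row belongs to some slack set, and this is decided by (i). In that case Theorem~\ref{thm:lg}(b) gives an elementary $(w,x)$ with $x$ a positive constant. Then $w/x$ is an elementary solution.

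(iii) Let $r$ be the given row. Compute the largest slack set $I$ and its complement $Z$, and let $w^*$ be as in Theorem~\ref{thm:lg}(b).

Suppose first that $r$ is not in the $\R(s)$-span of $R_Z$. Then some finitely supported $w$ has $R_Zw=0$ and $rw\ne0$. Both $w^*$ and $w^*+\varepsilon w$ lie in $\cB(R)$ for small $\varepsilon$. So $r$ is not an implicit equality.

Otherwise compute a polynomial $p$ with $p(0)\ne0$ such that $pr$ lies in the row module of $R_Z$. Then $p(\sigma)rw=0$ on $\cB(R)$. For each complex root $\mu$ of $p$, put $\omega=\mu/|\mu|$. Consider the following system in a real sequence $w$ and a complex sequence $x$:
\begin{equation}\label{eq:twist}
Rw\ge\pm\operatorname{Re}\bigl(R(\omega\sigma)x\bigr),\qquad
Rw\ge\pm\operatorname{Im}\bigl(R(\omega\sigma)x\bigr),\qquad
\operatorname{Re}\bigl(r(\omega\sigma)x\bigr)\ge0 .
\end{equation}
In the variables $(w,\operatorname{Re}x,\operatorname{Im}x)$ this is a behavioural inequality with real algebraic coefficients. We claim that $r$ fails to be an implicit equality if and only if, for some root $\mu$, the last row of \eqref{eq:twist} belongs to a slack set. By (i), the claim completes the proof.

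Suppose that $w_0\in\cB(R)$ and $rw_0\ne0$. Since $p(\sigma)$ annihilates $rw_0$, there are a root $\mu$ and a complex polynomial $e$ such that $e(\sigma)rw_0=(\mu^t)_t$. Put
\[
x(t)=\omega^{-t}(e(\sigma)w_0)(t),\qquad w=\sum_k|e_k|\sigma^kw_0 .
\]
Then $|R(\omega\sigma)x|=|e(\sigma)Rw_0|\le Rw$ componentwise, and $r(\omega\sigma)x=(|\mu|^t)_t$. So \eqref{eq:twist} holds and its last row is slack.

Conversely, let $(w,x)$ satisfy \eqref{eq:twist} with the last row slack, and put $\hat x(t)=\omega^tx(t)$. Then $|R\hat x|\le2Rw$. So $2w$, $2w+\operatorname{Re}\hat x$ and $2w+\operatorname{Im}\hat x$ all lie in $\cB(R)$. Since $r\hat x\ne0$, the row $r$ cannot annihilate all three.
\end{proof}

\section{Consequences for elimination and minimal representations}\label{sec:min}

In this section $I$ is the largest slack set, $Z$ is its complement, and $E$ is the module of all implicit equalities of $\cB(R)$.

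\begin{lemma}\label{lem:exc}
Let $R$ be excitable.
\begin{enumerate}
\item[(i)] For every sequence $f$, some $w\in\cB(R)$ has $R_Iw\ge f_I$.
\item[(ii)] $\cB(R_Z)=\ker R_Z(\sigma)=\cB(R)-\cB(R)$.
\item[(iii)] $\cK(R_Z)=E$. In particular, the rows of $R_Z$ generate $E$, and $R_Z$ has a nonnegative syzygy $h^0$ with no zero entry.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ends}(iii) and shift invariance, one trajectory meets the requirement in (i) for $t\ge0$, and another meets it for $t\le0$. Their sum proves (i).

Let $R_Zw\ge0$. By (i) there is a $w_1\in\cB(R)$ with $w+w_1\in\cB(R)$. So $w\in\cB(R)-\cB(R)\subseteq\ker R_Z(\sigma)$. This gives (ii).

By (ii), the valid rows for $R_Z$ are exactly the elements of $E$. By Proposition~\ref{prop:horizon}(ii), $\cK(R_Z)\cap F_n$ is dense in $E\cap F_n$ for large $n$. A dense convex subset of a finite-dimensional vector space is the whole space, so $\cK(R_Z)=E$. Writing $-\sum_{i\in Z}R_i$ as an element of $\cK(R_Z)$ produces $h^0$.
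\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exc}]
(a)$\Rightarrow$(b). The condition on $f$ is clearly necessary. If it holds, the finite Farkas lemma gives sequences $w^T$ such that $y^T=R_Zw^T-f_Z$ is nonnegative on $[-T,T]$. The identity $h^0y^T=-h^0f_Z$ bounds each coordinate of $y^T$ as $T\to\infty$. So a subsequence converges pointwise to some $y\ge0$. By (F2), $y+f_Z=R_Zw$ for some $w$. Lemma~\ref{lem:exc}(i) then corrects the rows in $I$ without changing those in $Z$.

(b)$\Rightarrow$(a). Let $S$ be the set of rows that occur in some nonnegative syzygy, so that $S\subseteq Z$. Put $f_i=0$ for $i\in S$ and $f_i(t)=e^{t^2}$ for $i\notin S$. By (b), some $w$ satisfies $Rw\ge f\ge0$. Lemma~\ref{lem:ends}(iv) and its time reversal place every $i\notin S$ in $P_+\cap P_-$.

\emph{Exact certificates.} Let $R$ be excitable and $r$ valid. Write $r+\varepsilon J_mR=H_\varepsilon R$ as in Theorem~\ref{thm:farkas}. Shift $w^\rightarrow$ so far to the right that the shifted trajectory $w$ has $(rw)(0)=(J_mRw)(0)=0$. Then $(H_\varepsilon Rw)(0)=0$, and this is a sum of nonnegative terms.

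Hence, for $i\in I$, the exponents in $(H_\varepsilon)_i$ are bounded above independently of $\varepsilon$. By time reversal they are also bounded below. So, for one $M$ and all $\varepsilon>0$,
\[
r+\varepsilon J_mR\in E+\cone\{s^kR_i:i\in I,\ |k|\le M\}.
\]
Modulo $E$ the right side is a finitely generated cone, so we may let $\varepsilon\to0$. Since $E\subseteq\cK(R)$, we obtain $r\in\cK(R)$. This is (i).

\emph{Dependence on the behaviour.} By (i), excitability of $R$ implies the following: every valid row outside $E$ is nonzero on some trajectory vanishing for $t\ll0$, and on some trajectory vanishing for $t\gg0$. This is a property of $\cB(R)$. It implies the excitability of every matrix that defines $\cB(R)$.

Controllability \cite{Wil91} means that for $w_1,w_2\in\cB(R)$ there are $T\ge0$ and $w\in\cB(R)$ with $w(t)=w_1(t)$ for $t<0$ and $w(t)=w_2(t-T)$ for $t\ge T$. Take one of $w_1,w_2$ to be zero, and the other to be a suitable shift of a trajectory with slack set $I$. This shows that $I\subseteq P_+\cap P_-$.

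The sets $P_\pm$ are computed by linear programming over an ordered field, as in Lemma~\ref{lem:ends}, and $I$ is computed by Theorem~\ref{thm:dec}. So excitability is decidable.

\emph{Extreme rays.} Let $R$ be excitable. By (i), $K=\cK(R)/E$ is a pointed cone that depends only on $\cB(R)$. Delete rows from $I$, one at a time, as long as the shifts of the remaining rows generate $K$. Call the remaining set $I_0$. We show that each $R_i$ with $i\in I_0$ spans an extreme ray of $K$.

Suppose that $R_i\equiv\sum_{j\in I_0}h_jR_j\pmod E$ with all $h_j$ nonnegative. Then $y=R_iw^\rightarrow$ satisfies $y\ge h_iy$. Let $t_1$ be the first time at which $y$ is positive. Evaluation at $t_1-k$ shows that $h_i$ has no term $s^k$ with $k>0$. By time reversal it has none with $k<0$. So $h_i$ is a constant, and $h_i\le1$.

If $h_i<1$, the row $R_i$ could have been deleted. Therefore $h_i=1$. Applying the congruence to $w^\rightarrow$ again gives $h_j=0$ for $j\ne i$. So $R_i$ is extreme.

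Every extreme ray contains one of the generators, and no two rows in $I_0$ are positive multiples of shifts of each other modulo $E$. Thus $K$ has exactly $|I_0|$ orbits of extreme rays under the shift.

\emph{Minimal representations.} Let $\varrho$ be the rank of the free module $E$. Take any representation of $\cB(R)$, and regard each equation as a pair of inequalities. The resulting matrix is excitable.

By Lemma~\ref{lem:exc}(iii), the rows of the representation that lie in $E$ generate $E$, so there are at least $\varrho$ of them. By (i), the shifts of the other rows generate $K$. These rows must meet every orbit of extreme rays, so there are at least $|I_0|$ of them. A basis of $E$, imposed as equations, together with $R_{I_0}$ attains both bounds.

A minimal representation therefore consists of a basis of $E$ and one representative of each orbit. The basis has full row rank, so by (F2) it defines a surjective map on sequences. If one of its rows were imposed only as an inequality, Lemma~\ref{lem:exc}(ii) would fail. So the basis is exactly $R^{=}$.

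Two bases of $E$ differ by a unimodular matrix. Two representatives of one orbit differ, modulo $E$, by a factor $cs^k$ with $c>0$. This is (ii).
\end{proof}

Both earlier positive cases of the Farkas conjecture are excitable. If $R$ has full row rank, or consists of two scalar rows with the sign pattern considered in \cite{Bor26}, then the syzygy of Lemma~\ref{lem:ends}(ii) and its time-reversed counterpart must be zero.

The next example shows that absence of implicit equalities is not enough for uniqueness.

\begin{example}
The matrices $[\,1\,;\,2-s\,]$ and $[\,1+s\,;\,2-s\,]$ define the same behaviour, because under $w(t+1)\le2w(t)$ a negative value is followed by a negative value. The constant $1$ satisfies all rows strictly, so $E=0$. The behaviour is not linear, and it contains no nonzero trajectory that vanishes for $t\ll0$. Hence it has no representation with at most one row. The two representations are therefore minimal, and they are not related as in Theorem~\ref{thm:exc}(ii).
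\end{example}

\section{Discussion}

\paragraph{Equalities and inequalities.}
The counterexample of \cite{Bor26} shows that an implicit equality may have no proof involving finitely many time instants. Theorem~\ref{thm:lg} shows that it nevertheless has a finite explanation in terms of growth rates. This is possible because a slack set is unchanged when a trajectory is replaced by a positive combination of its shifts, and Lemma~\ref{lem:polya} uses that freedom.

Such averaging does not preserve the violation of an inequality at one instant. Accordingly, Theorem~\ref{thm:farkas} characterizes general inclusions $\cB(R)\subseteq\cB(R')$ but is not an algorithm for them.

\paragraph{What is not claimed.}
Excitability is necessary and sufficient for the elimination statement. For exact certificates and for uniqueness of minimal representations we prove only that it is sufficient. We give no complexity bound for Theorem~\ref{thm:dec}, and the proofs have not been machine-checked.

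\paragraph{Approximation of trajectories.}
Theorem~\ref{thm:lg} produces one elementary trajectory for each slack set. It does not approximate a given trajectory, and for that purpose complex exponents would have to be admitted.

\begin{question}
Are the trajectories whose past and future satisfy linear recurrences dense in $\cB(R)$, for every $R$, in the topology of pointwise convergence?
\end{question}

\end{document}
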